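# SHARP THRESHOLDS AND LOWER BOUNDS FOR THE EXTENSION PENALTY IN ADAPTIVE WEIGHTS SMOOTHING

Claude

*Autonomous unpublished manuscript*

**Abstract**

The local linear adaptive weights smoothing (AWS) procedure of Polzehl and Spokoiny (2003) has two stabilizing devices. An extension penalty with parameter $\tau$ guards against leverage points, and a memory parameter $\eta$ replaces a hard control step. The existing theory switches the penalty off and puts the control step back. We study what survives without these two changes, for the recommended kernels and $\tau\ge1$.

In a parametric model, propagation holds on every design if $(1-\eta)\tau e^{1/\tau-1}>1$, and the estimate can be inconsistent if this number is below one. Above the threshold, we consider a varying coefficient model with one well separated change point. Over a class of uniformly well conditioned designs, the worst average squared error has exact order $n^{\kappa-1}$, where $\kappa=\log(1/\eta)/\log a$ and $a$ is the bandwidth factor. This is about $n^{2.1}$ for the default parameters, against $1/n$ without the penalty. On regular grids with polynomially large contrast, we find the exact exponential rate at which $\tau$ must grow with the polynomial degree near a jump. We also construct a two-valued image on which the pointwise risk diverges for the default $\tau$, $\eta$ and $a$.

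The upper bounds and the grid results use the sample splitting, the symmetric test statistic and the logarithmic threshold of the original theory. The first two lower bounds also hold for the unmodified algorithm.

*Mathematics Subject Classification.* 62G05, 62G08.

*Key words and phrases.* adaptive weights; leverage; propagation condition; change point; lower bound.

## 1. Introduction

Polzehl and Spokoiny (2003), abbreviated PS2003 below, carried the AWS method of Polzehl and Spokoiny (2000) over from local constant to local linear models. A linear fit can be upset by one remote observation, so they added an *extension penalty*. It compares the leverage of an observation in the current local model with its leverage under plain kernel weights, and lowers the weight if the ratio is large on the scale of a parameter $\tau$. They also replaced the control step of the earlier method by a *memory*, in which every weight keeps a fraction $\eta$ of its previous value.

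The theory in PS2003 does not assess either device. Its assumption (A3) removes the extension penalty, on the grounds that the penalty is irrelevant for propagation. Its accuracy bounds for the final estimate, Theorems 6.5 and 6.6, use the hard control step. One may therefore hope to improve these results by proving them for the procedure that is actually proposed. We show how far this can be done.

Under homogeneity the answer depends on the single number
$$\mu=(1-\eta)\,\tau\,e^{1/\tau-1}.$$
If $\mu>1$, then (A3) can be dropped from the assumptions for propagation, whatever the design and the dimension. If $\mu<1$, a bounded number of points added to an equidistant design makes local linear AWS inconsistent for a linear function. For $\eta=1/2$ the critical value is $\tau\approx4.311$, slightly below the default $4.5$.

Once there is an edge, no finite $\tau$ is safe for all designs. The reference leverage uses both sides of the edge, while the local model uses only one. An observation can then become a leverage point *of its own local model* and be expelled, together with the other observations that determine its fitted value. The memory only delays this loss of information. We compute the exact worst-case order of the resulting error in a model with one well separated change point. For the default parameters it tends to infinity, even when averaged over the sample.

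We then turn to local polynomials on a regular grid, under the remaining assumptions of PS2003 and at polynomially large contrast. Near a univariate jump, with $a=1.25$ and a large degree $\ell$, the critical size of $\tau$ is about $1.71^{\ell}$. In two dimensions, with the default $\tau$, $\eta$ and $a$, there are two-valued images on which the estimate at one pixel is worse than the raw observation by a power of $n$.

The closest later work concerns the propagation-separation form of AWS; see Polzehl and Spokoiny (2004, 2006). Becker and Mathé (2013) proved, under a calibration condition on the statistical penalty, that the local constant method is stable without a control device if the function is piecewise constant with sharp jumps. Becker (2013) extended this to small variation within the pieces. For local constant models the extension penalty vanishes identically, and we know of no earlier analysis of it. Our examples show that stability at sharp jumps does not carry over to the local linear procedure of PS2003.

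Two of the underlying ideas have precedents. Repeated downweighting by leverage resembles M-estimation of scatter, which degenerates when too much mass lies on a hyperplane (Maronna, 1976), and the outlier removal of Dunagan and Vempala (2004). The role of Chebyshev polynomials in statistical extrapolation goes back to Hoel and Levine (1964).

Section 2 fixes the procedure and the assumptions. Sections 3, 4 and 5 treat homogeneous models, change points and regular grids. Section 6 summarizes the results, and the Appendix contains the longer proofs.

## 2. Adaptive weights with an extension penalty

We observe
$$Y_i=f_i+\varepsilon_i,\qquad f_i=\Psi_i^\top\theta_i,\qquad i=1,\dots,n,$$
at locations $X_i\in\mathbb R^d$. The errors are independent $\mathcal N(0,\sigma^2)$ with known $\sigma$. The regressors $\Psi_i\in\mathbb R^p$ are deterministic and have first coordinate one.

### 2.1. Local models and leverage

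A local model is a weight vector $W=(w_j)\in[0,1]^n$. Put $N=\sum_jw_j$ and $B=\sum_jw_j\Psi_j\Psi_j^\top$. The leverage of observation $j$ is
$$\gamma_j(W)=N\,\Psi_j^\top B^{-1}\Psi_j=\sup_{u\ne0}\frac{N\,(u^\top\Psi_j)^2}{\sum_lw_l(u^\top\Psi_l)^2}.\tag{2.1}$$
The second expression shows that $\gamma_j(W)\ge1$, and that
$$cW'\le W\le W'\quad\Longrightarrow\quad\gamma_j(W)\le\gamma_j(W')/c.\tag{2.2}$$

### 2.2. The procedure

We use the kernels recommended in PS2003, namely $K_l(u)=(1-u)_+$ and $K_s(u)=K_e(u)=e^{-u}\mathbf 1(u\le6)$. Fix $a>1$, $\eta\in(0,1)$ and $\tau\in[1,\infty)$. The bandwidths are $h_k=a^kh_0$. The last step $k^*$ is the largest $k$ with $h_k\le h_{\max}$, and we assume $k^*\le n$.

The kernel weights $\overline w_{ij}^{(k)}=K_l(|X_i-X_j|^2/h_k^2)$ form the model $\overline W_i^{(k)}$. Its matrix $\overline B_i^{(k)}$ is assumed nonsingular for $k=0$. The procedure starts from $W_i^{(0)}=\overline W_i^{(0)}$ and continues by
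$$w_{ij}^{(k)}=\eta\,w_{ij}^{(k-1)}+(1-\eta)\,\overline w_{ij}^{(k)}\,K_s\big(s_{ij}^{(k)}\big)\,\Phi\big(r_{ij}^{(k)}\big),\tag{2.3}$$
where
$$r_{ij}^{(k)}=\frac{\gamma_j\big(W_i^{(k-1)}\big)}{\gamma_j\big(\overline W_i^{(k-1)}\big)},\qquad\Phi(x)=K_e\big((x-1)_+/\tau\big).$$
We call the second term of (2.3) the *new weight*. Switching the extension penalty off means taking $\Phi\equiv1$.

The estimate $\widehat\theta_i^{(k)}$ is the weighted least squares estimate for $W_i^{(k)}$, and $\widehat f_i=\Psi_i^\top\widehat\theta_i^{(k^*)}$. Write $\|v\|_B^2=v^\top Bv$. The statistical penalty is $s_{ij}^{(k)}=T_{ij}/\lambda$, where
$$T_{ij}=(2\sigma^2)^{-1}\|\widehat\theta_i-\widehat\theta_j\|_{B_i}^2$$
is computed from step $k-1$.

The recursion gives
$$W_i^{(k)}\le\overline W_i^{(k)},\qquad B_i^{(k)}\ge\eta B_i^{(k-1)}.\tag{2.4}$$
The function $\Phi$ is nonincreasing. It is at least $1/e$ for $x\le1+\tau$ and vanishes for $x>1+6\tau$. Moreover,
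$$(1-\eta)\,x\,\Phi(x)\le\mu,\quad\text{with equality at }x=\tau.\tag{2.5}$$
We put $\kappa=\log(1/\eta)/\log a$, so that $\eta^k=(h_0/h_k)^\kappa$. The defaults of PS2003 are $\eta=1/2$ and $a=1.25^{1/d}$.

### 2.3. Assumptions

The theory of PS2003 works with the following two modifications.

- **(A0)** Each step $k$ has its own independent copy of the sample, from which $\widehat\theta_i^{(k)}$ is computed with the weights $W_i^{(k)}$.
- **(A2)** The statistic $T_{ij}$ is replaced by the symmetric likelihood ratio statistic
$$T_{ij}^\circ=(2\sigma^2)^{-1}\min_\theta\big\{\|\widehat\theta_i-\theta\|^2_{B_i}+\|\widehat\theta_j-\theta\|^2_{B_j}\big\}.$$

Note that $T_{ij}^\circ\le T_{ij}$. A result holds for *every version* if it is true with or without each of these modifications. Our other results use the following condition.

- **(S)** (A0) and (A2) hold, and $\lambda\ge C_\lambda(p+\log n)$ with a sufficiently large constant $C_\lambda$.

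The constants $c$, $C$ and $C_\lambda$ are positive. They may depend on the fixed parameters of a statement, but not on $n$, $\lambda$ or $\sigma$.

Under (A0), let $\mathbf E^*$ denote expectation given the samples of the steps $k<k^*$. Suppose that $W_i^{(k^*)}$ is supported where $\theta_j=\theta_i$. Then $\widehat f_i-f_i$ is conditionally a centered Gaussian variable, and
$$\mathbf E^*(\widehat f_i-f_i)^2=\sigma^2\sum_jw_{ij}^2\big(\Psi_i^\top B_i^{-1}\Psi_j\big)^2\le\sigma^2\,\Psi_i^\top B_i^{-1}\Psi_i .\tag{2.6}$$

Let $\xi_i^{(k)}$ be the contribution of the errors to $\widehat\theta_i^{(k)}$, and put $z_n=2p+12\log n$. Define the event
$$\mathcal A=\Big\{\|\xi_i^{(k)}\|^2_{B_i^{(k)}}\le\sigma^2z_n\ \text{ for all }i\text{ and all }k<k^*\Big\}.$$
The next lemma is essentially the argument of Theorems 6.1 and 8.1 of PS2003.

**Lemma 2.1.** *Under (S), $\mathbf P(\mathcal A)\ge1-1/n$. On $\mathcal A$, if the true parameter takes a single value on the supports of $W_i^{(k-1)}$ and $W_j^{(k-1)}$, then $K_s(s_{ij}^{(k)})\ge1-z_n/\lambda$.*

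*Proof.* Given the earlier samples, $B^{1/2}\xi/\sigma$ is centered Gaussian. Its covariance is at most the identity, because the weights are at most one. Hence $\mathbf P(\|\xi\|_B^2>\sigma^2z_n)\le2^{p/2}e^{-z_n/4}\le n^{-3}$, and there are at most $n^2$ pairs $(i,k)$. Inserting the true parameter in (A2) gives $T_{ij}^\circ\le z_n$ on $\mathcal A$. □

Under (S) we may thus take these statistical factors as close to one as we wish. A lower bound for $\mathbf E^*$ on $\mathcal A$ also bounds the unconditional risk from below.

## 3. Homogeneous models. The propagation threshold

Throughout this section $\theta_i\equiv\theta$.

**Theorem 3.1.** *Let $\mu>1$ and let (S) hold, with $C_\lambda$ depending on $\mu$ only. For every design, on $\mathcal A$,*
$$\overline w_{ij}^{(k)}/\tau\le w_{ij}^{(k)}\le\overline w_{ij}^{(k)}\qquad\text{for all }i,j,k.$$
*Consequently $\mathbf E^*(\widehat f_i-f_i)^2\le\tau\sigma^2\,\Psi_i^\top\big(\overline B_i^{(k^*)}\big)^{-1}\Psi_i$ on $\mathcal A$.*

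*Proof.* By Lemma 2.1 all statistical factors are at least $1/\mu$. If the claim holds at step $k-1$, then (2.2) gives $r_{ij}^{(k)}\le\tau$. By (2.3) and (2.5),
$$w_{ij}^{(k)}\ge(1-\eta)\,\overline w_{ij}^{(k)}\,\Phi(\tau)/\mu=\overline w_{ij}^{(k)}/\tau .$$
The rest follows from (2.4) and (2.6). □

If $h_{k^*}$ is at least twice the diameter of the design, this risk is at most $4\tau/3$ times that of global least squares. The proof discards the old weights and takes the worst case in (2.2). Nevertheless, its threshold is exact, already for univariate linear regression.

**Theorem 3.2.** *Let $\mu<1$, $d=1$, $\Psi_i=(1,X_i)^\top$ and $h_0=2$. There are a finite collection $\mathcal P$ of points, with repetitions, and constants $c,C$ with the following property. Let the design consist of $\mathcal P$ and the integers $-L,\dots,L$, with $L$ large. Then for every version, every $\lambda>0$ and all data, the local models at the origin are supported in $[-C,C]$ at every step. For every linear $f$ and every $h_{\max}$,*
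$$\mathbf P\big(|\widehat f(0)-f(0)|\ge c\sigma\big)\ge1/2.$$

The proof is in Section 7.1. The confinement to $[-C,C]$ persists if some steps are rejected and leave the local model unchanged. A hard control step is therefore no remedy.

The univariate local linear default $\tau=4.5$ has $\mu\approx1.034$ at $\eta=1/2$. With the same $\tau$ and $\eta=0.52$, Theorem 3.2 applies.

## 4. A varying coefficient model with one change point

Consider the sites $1,\dots,S$ with $m$ observations at each, so that $n=mS$. Let $\Psi_i=(1,Z_i)^\top$. As in Hastie and Tibshirani (1993), the coefficients depend on the site $X_i$, while $Z_i$ is a separate covariate that plays no part in localization. We take $h_0=1$ and $h_{\max}=S$, and assume the following.

- **(C)** All $|Z_i|\le1$, and the empirical variance of $Z$ at every site is at least $\nu>0$. For some $J<S$, the parameter equals $\theta'$ at the sites $1,\dots,J$ and $\theta''$ at the others.

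The Gram matrix of each site has its eigenvalues in $[m\nu/2,2m]$. The design conditions (A6) and (A7) of PS2003 therefore hold uniformly, after rescaling the sites to the unit interval. We study the loss
$$\mathcal R=n^{-1}\sum_i(\widehat f_i-f_i)^2 .$$

### 4.1. The lower bound

Let $1/\nu$ be an integer larger than $9(1+6\tau)$, and let $m$ be a multiple of $2/\nu$. At each site of the first regime, $\nu m$ observations have $Z=\pm1$ and the others have $Z=\pm\zeta$, where
$$\zeta^2=\eta^{k^*}/J .$$
In the second regime all observations have $Z=\pm1$. The two signs are equally frequent in every group. Finally, let $\theta'=(0,0)^\top$ and $\theta''=(\Delta,0)^\top$. Thus $f$ is a step function, and large values of the covariate are rare before the step and common after it.

**Theorem 4.1.** *In this model let $S$ be large, $1\le J\le S/2$ and $\Delta\ge C\sigma\sqrt{(\lambda+\log n)/m}$. Then*
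$$\mathbf P\big(\mathcal R\ge c\,\sigma^2S^{\kappa}/n\big)\ge1/2$$
*in each of the following cases:*

1. *$J=1$, for every version and every $\lambda>0$;*
2. *any $J\le S/2$, under (S).*

*The constants do not depend on $m$ or $J$.*

The proof is in Section 7.2. With high probability the statistical penalty separates the regimes without a single mistake. In the second case each regime may contain half of the sample.

The truncation of $K_e$ is not the cause of the failure. Remark 7.1 gives almost the same exponent for other kernels that keep the weighted leverage ratio $x\Phi(x)$ bounded.

### 4.2. The matching upper bound

**Theorem 4.2.** *Let (C) and (S) hold.*

1. *If $\mu>1$ and $|\theta'-\theta''|\ge C\sigma\sqrt{\lambda S^\kappa/m}$, then $\mathbf E^*\mathcal R\le C\sigma^2S^\kappa/n$ on $\mathcal A$.*
2. *If the extension penalty is switched off and $|\theta'-\theta''|\ge C\sigma\sqrt{\lambda/m}$, then $\mathbf E^*\mathcal R\le C\sigma^2/n$ on $\mathcal A$.*

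*Proof.* We have $B_i^{(k)}\ge bI$ for all $i$ and $k$. In the first case $b=m\nu S^{-\kappa}/2$, by (2.4). In the second case $b=m\nu/2$, because each site keeps weight one in its own model.

On $\mathcal A$ this gives $|\xi_i^{(k)}|^2\le\sigma^2z_n/b$. Also $T_{ij}^\circ\ge b|\widehat\theta_i-\widehat\theta_j|^2/(4\sigma^2)$. By induction on the step, $T_{ij}^\circ>6\lambda$ whenever $i$ and $j$ lie in different regimes. No weight crosses the change point, and Lemma 2.1 applies within each regime.

For the first claim, take a site at distance $u\ge1$ from the other regime. Let $k$ be the last step with $h_k\le u$. Up to this step the kernel window lies in one regime, so the induction of Theorem 3.1 gives
$$B_i^{(k)}\ge\overline B_i^{(k)}/\tau\ge c\,mu\,I.$$
By (2.4), $B_i^{(k^*)}\ge c\,mu\,(u/S)^\kappa I$. At most two sites have a given $u$, so (2.6) yields
$$n\,\mathbf E^*\mathcal R\le C\sigma^2S^\kappa\sum_{u\ge1}u^{-1-\kappa}.$$

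For the second claim, $w_{ij}^{(k^*)}\ge(1-\eta)\overline w_{ij}^{(k^*)}/2$ within each regime, and $h_{k^*}>S/a$. In a regime with $S'$ sites this gives $B_i^{(k^*)}\ge c\,mS'I$. Each regime therefore contributes at most $C\sigma^2$ to $n\,\mathbf E^*\mathcal R$. □

Theorem 4.1 allows arbitrarily large $\Delta$, so the two bounds meet.

**Corollary 4.3.** *Let $\mu>1$, let (S) hold, and fix $\nu$ and $m$ as in Section 4.1. Over the models of Theorem 4.2(1), the worst-case order of $\mathcal R$ in probability is exactly $\sigma^2n^{\kappa-1}$. The procedure is uniformly consistent on this class if and only if $\eta>1/a$.*

The defaults give $\kappa\approx3.106$. With $a=1.25$, uniform consistency needs $\eta>0.8$, and $\mu>1$ then needs $\tau>12.5$. No fixed $\eta<1$ restores the parametric rate.

## 5. Local polynomial regression on a regular grid

We now let $\Psi_i$ consist of the monomials in $X_i$ of degree at most $\ell$. Centering them, as in Section 4 of PS2003, does not change the weights or the fitted values. We assume the following.

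- **(G)** The design is $\{-L,\dots,L\}^d$ with $L$ large, and $h_{\max}=L$. The bandwidth $h_0$ is a fixed integer. The function is $f=\Delta\mathbf 1_H$ for a set $H$, with $\Delta\ge\sigma\sqrt\lambda\,n^{C}$ for a sufficiently large $C$.

Let $G$ be the set of design points whose initial local model is supported in $H$. The high contrast makes the statistical penalty recognize $G$ exactly.

**Lemma 5.1.** *Let (S) and (G) hold. On $\mathcal A$, for every $X_i\in G$ and every step $k\ge1$, the factor $K_s(s_{ij}^{(k)})$ is zero if $X_j\notin G$ and at least $1-z_n/\lambda$ if $X_j\in G$.*

The proof is in Section 7.3.

### 5.1. Univariate case. The critical growth of $\tau$

By Theorem 3.1, one value of $\tau$ secures propagation for all degrees. Near a jump this is no longer so. Put $g(x)=\operatorname{arccosh}x$ for $x\ge1$ and $g(x)=0$ for $x<1$, and define
$$t^*=g(2a-1)-g(a).$$

**Theorem 5.2.** *Fix $t>0$ and $\beta>\cosh^2(t/2)$, and then fix a sufficiently large degree $\ell$. Let $d=1$, $\tau=e^{2t\ell}$, $h_0=16\ell^2$ and $H=\{x>-h_0\}$. Under (S) and (G), on $\mathcal A$,*
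$$\mathbf E^*\big(\widehat f(0)-f(0)\big)^2\ \begin{cases}\le C\sigma^2/n&\text{if }t>t^*,\\[2pt]\ge c\,\sigma^2\,n^{-\log\beta/\log a}&\text{if }t<t^*.\end{cases}$$

For $a=1.25$ the critical base is $e^{2t^*}=(7+3\sqrt5)/8\approx1.71$. As the base falls below this value, the risk jumps from order $n^{-1}$ to order at least $n^{-0.081}$.

*Proof.* We use two classical facts about a polynomial $q$ of degree at most $\ell$ with $|q|\le1$ on $[-1,1]$; see Rivlin (1990). Markov's inequality gives $|q'|\le\ell^2$ on $[-1,1]$. For $x\ge1$ one has $|q(x)|\le\cosh(\ell g(x))$, with equality for the Chebyshev polynomial.

Let $h\ge16\ell^2$, and let $I$ be $[0,h]$ or $[-h,h]$. By Markov's inequality, any such $q$ satisfies $|q|\ge\frac12\sup_I|q|$ on a subinterval of length $h/(4\ell^2)$. On half of this subinterval $1-x^2/h^2\ge1/(8\ell^2)$, and this half contains at least $h/(16\ell^2)$ integers. Hence
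$$\sup_Iq^2\le512\,\ell^4h^{-1}\sum_{x\in I\cap\mathbb Z}(1-x^2/h^2)\,q(x)^2 .\tag{5.1}$$
We drop the index of the origin and write $\gamma_x$ for the leverage at $x$. From (2.1), (5.1) and the Chebyshev bound we get, for $x\ge0$,
$$\tfrac14e^{2\ell g(x/h_k)}\le\gamma_x\big(\overline W^{(k)}\big)\le C_0\,\ell^4e^{2\ell g(x/h_k)},\tag{5.2}$$
with an absolute constant $C_0$. Here $G=\{0,\dots,L\}$, and by Lemma 5.1 only points of $G$ receive new weight.

Let $t>t^*$ and $c_0=(1-\eta)/(2e)$. Suppose that $W^{(k)}\ge c_0\overline W^{(k)}$ on $G$, as is true for $k=0$. Then (5.1) with $I=[0,h_k]$ gives
$$\gamma_x(W^{(k)})\le C_0c_0^{-1}\ell^4e^{2\ell g(2x/h_k-1)},\qquad x\ge0.$$
The function $g(2y-1)-g(y)$ vanishes for $y\le1$ and increases for $y>1$. For $0\le x\le ah_k$ the leverage ratio is therefore at most $4C_0c_0^{-1}\ell^4e^{2\ell t^*}$. This is at most $\tau$ for large $\ell$. Hence $\Phi\ge1/e$ at these points, and the lower bound on the weights passes to step $k+1$. Now (2.6) and (5.1) bound the risk by $C\sigma^2/h_{k^*}$.

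Let $t<t^*$. Choose $t'\in(t,t^*)$ with $\cosh^2(t'/2)\le\beta$. Let $y_k$ be the least number such that $W^{(k)}$ is supported in $[-h_0,y_k-h_0]$. For $x$ to the right of this interval, inserting its Chebyshev polynomial in (2.1) gives
$$\gamma_x(W^{(k)})\ge\tfrac14\exp\big\{2\ell\,g\big(2(x+h_0)/y_k-1\big)\big\}.$$
The point $x$ receives new weight only if $x<ah_k$ and its leverage ratio is at most $7\tau$. By (5.2), for large $\ell$ this forces
$$g\big(2(x+h_0)/y_k-1\big)\le g(x/h_k)+t'.\tag{5.3}$$
The right side is at most $g(a)+t'<g(2a-1)$. Thus $y_{k+1}\le a'y_k$ for some fixed $a'<a$.

After a bounded number of steps we therefore have $y_{k+1}\le h_k$. From then on $g(x/h_k)=0$ in (5.3), so $y_{k+1}\le\cosh^2(t'/2)\,y_k$. The final model contains at most $C\beta^{k^*}\le Cn^{\log\beta/\log a}$ observations. The coefficients of the linear estimate $\widehat f(0)$ sum to one, so its conditional variance is at least $\sigma^2$ divided by this number. □

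### 5.2. Bivariate case. Divergence on a two-valued image

In the plane, the expulsion of Section 4 can be produced by the shape of a region alone. Put $Q_1=5$ and $Q_2=14$.

**Theorem 5.3.** *Let $d=2$, $\ell\in\{1,2\}$ and $h_0=3$. Suppose that*
$$\mu>8/3\qquad\text{and}\qquad\tau e^{1/\tau-1}>Q_\ell .\tag{5.4}$$
*For every large $L$ there is a set $H$, with $0\in G$, such that under (S) and (G), on $\mathcal A$,*
$$\mathbf E^*\big(\widehat f(0)-f(0)\big)^2\ge c\,\sigma^2\,n^{(2\ell-1)\kappa/(2\kappa+4\ell)} .$$
*With the extension penalty switched off, the same quantity is at most $C\sigma^2n^{-\kappa/(2\kappa+4\ell)}$.*

Both bivariate defaults of PS2003 satisfy (5.4). They have $\eta=1/2$ and $\kappa\approx6.21$.

| Degree | $\tau$ | $\mu$ | $\tau e^{1/\tau-1}$ | Lower bound on the risk |
|---|---|---|---|---|
| linear | 13.5 | 2.674 | 5.35 | $c\sigma^2n^{0.378}$ |
| quadratic | 150 | 27.8 | 55.6 | $c\sigma^2n^{0.912}$ |

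The unsmoothed observation has risk $\sigma^2$.

The set $H$ consists of a star with eight thin arms and a distant narrow ellipse. The local model at the center grows along the arms until it reaches the ellipse. The ellipse outweighs the star, which makes every pixel of the star a leverage point. In the end the value at the center is extrapolated from the ellipse. Section 7.4 gives the proof.

## 6. Summary and Outlook

Assumption (A3) of PS2003 can be removed from the propagation result when $\mu>1$, and cannot be removed when $\mu<1$. The accuracy bound of its Theorem 6.5 does not extend to the procedure with the extension penalty and without the control step. In the change-point class of Section 4, the penalty multiplies the worst loss by a factor of exact order $(h_{\max}/h_0)^\kappa$. Calibrating $\tau$ on a homogeneous model, as in PS2003, cannot reveal this effect.

Several questions remain open. We have not treated the boundary cases $\mu=1$ and $t=t^*$, and we do not claim that the exponent in Theorem 5.3 is optimal. We do not know whether the grid results persist at moderate contrast or with the asymmetric statistic. The examples are asymptotic worst cases and do not conflict with the good numerical results reported in PS2003.

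## 7. Appendix

### 7.1. Proof of Theorem 3.2

*Construction.* Choose $\epsilon\in(0,1/2)$ and $D>1$ such that
$$\vartheta:=1/D+\mu/\beta<1,\qquad\text{where }\beta=(1-\epsilon)/(1+\epsilon).$$
Choose $K$ with $\beta\vartheta^{-K}>1+6\tau$, and let $L\ge h_K$. We drop the index of the origin and put
$$M_k=\sum_jw_j^{(k)}X_j^2,\qquad\overline M_k=\sum_j\overline w_j^{(k)}X_j^2 .$$

For $k=1,\dots,K$ in turn, add equally many points at each of $\pm(h_{k-1}+h_k)/2$ until $\overline M_k\ge D\overline M_{k-1}$. This does not affect $\overline M_0,\dots,\overline M_{k-1}$. Let $n_1$ be the number of design points with $0<|X_j|<h_K$. Finally, raise the number of points at the origin to a large value $n_0$, which depends only on the quantities chosen so far.

The design is symmetric, and its nonzero points satisfy $|X_j|\ge1$. The total kernel weight $\overline N_k$ is therefore at most $n_0+\overline M_k$. Write $k'=\min(k,K)$. If $\epsilon n_0\ge2\overline M_K$, then for $X_j\ne0$,
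$$\gamma_j\big(\overline W^{(k)}\big)=1+X_j^2\,\overline N_k/\overline M_k\le X_j^2\big(2+n_0/\overline M_k\big)\le(1+\epsilon)\,n_0X_j^2/\overline M_{k'} .\tag{7.1}$$

*Induction.* We show that at every step:

- (a) the points at the origin have a common weight $u_k\ge1-\epsilon$;
- (b) the points with $|X_j|\ge h_K$ have weight zero;
- (c) $M_k\le\vartheta^{k'}\overline M_{k'}$.

All three hold for $k=0$. Assume them at step $k$.

Points at the origin have identical local models and estimates, so their mutual statistical factor is one. By (2.1), their leverage is at most $N/(u_kn_0)\le1+2n_1/n_0$. For large $n_0$ their factor $\Phi$ is at least $1-\epsilon$. This gives (a) at step $k+1$.

For $X_j\ne0$, the test function $x$ in (2.1) gives $\gamma_j(W^{(k)})\ge(1-\epsilon)n_0X_j^2/M_k$. By (7.1) and (c),
$$r_j^{(k+1)}\ge\beta\vartheta^{-k'}.$$
If $k<K$, then (2.5) yields
$$M_{k+1}\le M_k+(\mu/\beta)\,\vartheta^k\,\overline M_{k+1}\le\vartheta^{k+1}\overline M_{k+1},$$
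and (b) holds because $h_{k+1}\le h_K$. If $k\ge K$, the ratio exceeds $1+6\tau$. No nonzero point then receives new weight, so (b) and (c) persist.

The same bounds hold if a step leaves $W^{(k)}$ unchanged.

*The error.* In the final model put $q(x)=\Psi(0)^\top B^{-1}\Psi(x)$, $V=q(0)$ and $U=u_{k^*}n_0$. Then
$$\widehat f(0)-f(0)=\sum_jw_jq(X_j)\varepsilon_j,\qquad\sum_jw_jq(X_j)^2=V.$$
By (2.1), $1/(U+n_1)\le V\le1/U$. Hence $0\le1-UV\le2n_1/n_0$ and
$$\sum_{X_j\ne0}w_j^2q(X_j)^2\le V(1-UV)\le4n_1/n_0^2 .$$

Let $\overline\varepsilon$ be the mean of the errors at the origin, and let $\varepsilon'$ be the vector of the $n_1$ other errors involved. Whatever the weights are,
$$|\widehat f(0)-f(0)|\ge(1-2n_1/n_0)\,|\overline\varepsilon|-2\sqrt{n_1}\,|\varepsilon'|/n_0 .$$
Multiplied by $\sqrt{n_0}/\sigma$, the right side converges in law to $|\mathcal N(0,1)|$ as $n_0\to\infty$. For a large fixed $n_0$ it therefore exceeds $\sigma/(2\sqrt{n_0})$ with probability at least $1/2$. □

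### 7.2. Proof of Theorem 4.1

For large $S$ we have $\zeta^2\le\nu$. A *cell* is a group of observations with the same site and the same $|Z|$. Every cell has at least $\nu m$ members.

*Step 1. Symmetry.* Observations at one site share their local model. By induction, every local model is constant on cells. Indeed, if this holds at some step, then
$$B=N\operatorname{diag}(1,v),\qquad\gamma_j=1+Z_j^2/v,$$
where $v$ is the weighted mean of $Z^2$. The same formulas hold for the kernel weights, with a mean $\overline v$. All factors in (2.3) are then constant on cells.

*Step 2. Separation.* Consider the event that all cell means of the errors, in the samples used before step $k^*$, are at most $C\sigma\sqrt{(\log n)/m}$ in absolute value. It has probability at least $1-1/n$. We show that on this event no weight crosses the change point. Suppose this is so up to the current step.

In a model of the first regime, $v\ge\zeta^2$, so observations with $|Z|=\zeta$ have leverage at most two. In a model of the second regime, $v=1$, so the same is true of all its observations. In both cases $\Phi\ge1/e$ for these observations. The statistical factor of a site with itself is one. Hence every model has $N\ge m/(2e)$.

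Since $B$ is diagonal, each estimated intercept is a convex combination of cell means of $Y$ from its own regime. Intercepts from different regimes thus differ by at least $\Delta/2$. It follows that
$$T_{ij}\ge T_{ij}^\circ\ge c\,m\Delta^2/\sigma^2>6\lambda,$$
which completes the induction. This step uses no independence between weights and data.

*Step 3. Expulsion.* From now on consider the model at site $J$. Put $v_1=\nu+(1-\nu)\zeta^2\le2\nu$, and note that $\overline v\ge v_1$.

Suppose that at every site of the first regime, the weight for $|Z|=1$ is at most the weight for $|Z|=\zeta$. Then $v\le v_1\le\overline v$. The ratio $(1+Z^2/v)/(1+Z^2/\overline v)$ is therefore nondecreasing in $|Z|$, and the ordering of the weights passes to the next step. Thus $v\le2\nu$ at all steps.

Let $k_0$ be the first step with $h_k\ge2$. For $k\ge k_0$, the second regime has total kernel weight $mA$ with $A\ge3/4$. The first regime has at most $m(1+A)$, because $J\le S/2$. Hence $\overline v\ge A/(1+2A)\ge3/10$. For $|Z_j|=1$ we obtain
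$$r_j^{(k+1)}\ge\frac{3}{13v}\ge\frac1{9\nu}>1+6\tau .\tag{7.2}$$
These observations receive no new weight after step $k_0$. Their total weight at that step is at most $Cm$, so their final total weight is at most $Cm\eta^{k^*}$.

*Step 4. The slope.* The final slope estimate at site $J$ is
$$\widehat b=\sum_jw_jZ_j\varepsilon_j\Big/\sum_jw_jZ_j^2 .$$
Its denominator is at most $Cm\eta^{k^*}+mJ\zeta^2\le Cm\eta^{k^*}$. We claim that
$$\sum_{|Z_j|=\zeta}w_j^2\ge c\,mJ .$$

If $J=1$, these weights are at least $1/e$. Moreover, all statistical factors of this model are known: they are one on its own site and zero elsewhere. On the event of Step 2, $\widehat b$ therefore coincides with a fixed linear form in the errors.

Under (S), we intersect that event with $\mathcal A$. Lemma 2.1 gives $w_j\ge(1-\eta)\overline w_j^{(k^*)}/(2e)$ for $|Z_j|=\zeta$. At least $J/(2a)$ sites of the first regime have $\overline w_j^{(k^*)}\ge3/4$, which proves the claim. In this case $\widehat b$ is Gaussian given the earlier samples.

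In both cases the relevant centered Gaussian variable has variance at least
$$\frac{c\,\sigma^2mJ\zeta^2}{(m\eta^{k^*})^2}=\frac{c\,\sigma^2}{m\eta^{k^*}}\ge\frac{c\,\eta\,\sigma^2S^\kappa}{m}.$$
Since $\mathbf P(|\mathcal N(0,1)|\ge0.3)>3/4$, we have $\widehat b^{\,2}\ge c\sigma^2S^\kappa/m$ with probability at least $3/4-2/n$. The signs are balanced, so the observations at site $J$ with $Z=\pm1$ contribute at least $\nu m\widehat b^{\,2}$ to $n\mathcal R$. □

**Remark 7.1.** Replace $\Phi$ by any nonincreasing function with values in $[0,1]$ such that $\Phi(2)>0$ and $x\Phi(x)\le M$. Then the case $J=1$ holds with any exponent $\kappa'<\kappa$, for small enough $\nu$ and a suitable $\zeta$.

Steps 1 and 2 are unchanged, with $\Phi(2)$ in place of $1/e$. Let $y_k$ be the weight of an observation with $|Z|=1$ at the first site, in the model of that site. Then $v\le\zeta^2+2\nu y_k/\Phi(2)$. For $k\ge k_0$, the first inequality of (7.2) gives
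$$y_{k+1}\le\eta'y_k+5M\zeta^2,\qquad\eta'=\eta+10M\nu/\Phi(2).$$
Take $\nu$ so small that $\eta'\le a^{-\kappa'}<1$, and put $\zeta^2=(\eta')^{k^*}$. Then $y_{k^*}\le C\zeta^2$, and Step 4 applies with $\eta'$ in place of $\eta$.

### 7.3. Proof of Lemma 5.1

In the basis centered at $X_i$, the matrix $\overline B_i^{(0)}$ takes finitely many positive definite values. The change of basis and its inverse have norms polynomial in $n$, and $\eta^{k^*}\ge L^{-\kappa}$. By (2.4) there is thus a constant $C_1$ such that, for all $i$ and $k$,
$$n^{-C_1}I\le B_i^{(k)}\le n^{C_1}I,\qquad\eta^kh_0^{-2}\ge n^{-C_1}.$$
On $\mathcal A$ we then have $|\xi_i^{(k)}|\le\sigma\sqrt\lambda\,n^{C_1/2}$.

Suppose that the models of all points of $G$ are supported in $H$ at step $k$, as they are at step zero. For $X_i\in G$ we have $\widehat\theta_i=\Delta e_1+\xi_i$, where $e_1$ represents the constant polynomial one.

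For $X_j\notin G$ write $\widehat\theta_j=\Delta\overline\theta_j+\xi_j$, where $\overline\theta_j$ is the weighted least squares fit to $\mathbf 1_H$. Some point outside $H$ has initial weight at least $h_0^{-2}$ in this model. The normal equation for the constant gives
$$e_1^\top B_j(e_1-\overline\theta_j)=\sum_{X_l\notin H}w_{jl}^{(k)}\ge\eta^kh_0^{-2}.$$
Hence $|e_1-\overline\theta_j|\ge n^{-2C_1}$. If $\Delta\ge\sigma\sqrt\lambda\,n^{3C_1}$ and $n$ is large, then
$$T_{ij}^\circ\ge n^{-C_1}|\widehat\theta_i-\widehat\theta_j|^2/(4\sigma^2)\ge\lambda\big(n^{C_1/2}-2\big)^2/4>6\lambda .$$
The models of points of $G$ therefore give new weight only to $G$, which continues the induction. The bound for $X_j\in G$ follows from Lemma 2.1. □

### 7.4. Proof of Theorem 5.3

In polar coordinates $(u,\varphi)$, define the star
$$A_\rho=\big\{u\cdot\operatorname{dist}(\varphi,\tfrac\pi4\mathbb Z)\le\pi\rho/8\big\}.$$
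It contains the fraction $\chi(u)=\min(1,\rho/u)$ of the circle of radius $u$. Put $V_h(x)=K_l(|x|^2/h^2)$, viewed also as a weight vector on $\mathbb Z^2$.

**Lemma 7.2.** *Let $\ell\le2$ and $\epsilon\in(0,1)$. The following holds for all large $\rho$ and all $h\ge3$. Suppose that, within the disc $|x|<h$, the set $G$ lies in $A_\rho$ and contains every lattice point of $A_\rho$ at distance at least $3$ from $\partial A_\rho$. Then, at every point $X_j$,*
$$\gamma_j(V_h\mathbf 1_G)\le\frac{8}{3(1-\epsilon)}\,\gamma_j(V_h).$$

*Proof.* For $h\le\rho-3$ the two models coincide. Let $h>\rho-3$, and let $q$ be a polynomial of degree at most two with $\sup_{|x|\le h}|q|=1$.

On a circle around the origin, $q^2$ is a trigonometric polynomial of degree at most four. The star is invariant under rotation by $\pi/4$. The mean of $q^2$ over the part of the circle in the star therefore equals its mean over the whole circle. Since $\chi$ is nonincreasing and $u\chi(u)$ is nondecreasing,
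$$\int_{A_\rho}V_hq^2\ge\chi(h)\int V_hq^2,$$
$$\int_{A_\rho}V_h\le2\pi h\chi(h)\int_0^h(1-u^2/h^2)\,du=\tfrac83\,\chi(h)\int V_h .$$

It remains to replace the integrals by sums. The constants in this paragraph are absolute. By equivalence of norms on quadratic polynomials, each of the four planar integrals is at least $c\chi(h)h^2\ge c(\rho-3)h$. The integrands are bounded by one and have Lipschitz constants at most $C/h$. Inside the disc, $\partial A_\rho$ consists of at most sixteen curves of length at most $2h$. Each integral thus differs from the corresponding sum over $G$ or $\mathbb Z^2$ by at most $Ch$. The relative errors are $O(1/\rho)$, uniformly in $q$ and $h$, and (2.1) gives the claim. □

*Construction.* By (5.4) we can choose $\epsilon>0$ such that
$$(1-\epsilon)^2\mu\ge\tfrac83,\qquad(1+\epsilon)^2\Lambda Q_\ell\le\tau,\qquad\text{where }\Lambda=e^{1-1/\tau}\,\frac{1+\epsilon}{1-\epsilon}.\tag{7.3}$$
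Fix $\rho\ge6$ as in Lemma 7.2. Let $K$ be the largest integer with $\eta^{k^*-K-1}h_K^{2\ell}\le1$, and put $R=(h_K+h_{K+1})/2$. Then
$$R\asymp L^{\kappa/(\kappa+2\ell)},\qquad\eta^{k^*-K-1}\le CR^{-2\ell}.\tag{7.4}$$

Let $H$ be the union of the truncated star $A_\rho\cap\{|x|\le h_K+3\}$ and the ellipse
$$(x_1-R)^2/b^2+x_2^2/(\delta R)^2\le1 .$$
We choose a small constant $\delta$, then a large constant $b$, and finally take $L$ large. Let $G_0$ and $F$ be the parts of $G$ in the star and in the ellipse. These choices secure three properties.

- The ellipse lies in the ring $h_K<|x|<h_{K+1}$. For $k>K$, the kernel weights $V_{h_k}$ on it are bounded below by a positive constant depending only on $a$. They vary there by a factor of at most $1+\epsilon$.
- We have $|G_0|\le C\rho R$ and $b\delta R\le|F|\le Cb\delta R$. On $G_0$ we have $cR\le|x_1-R|\le2R$. These constants do not depend on $b$.
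- We have $\gamma_j(\mathbf 1_F)\le(1+\epsilon)Q_\ell$ for $X_j\in F$.

For the last property, map the ellipse affinely onto the unit disc. This does not change the leverages. As $b$ and $\delta R$ grow, the uniform law on the image of $F$ tends to the uniform law on the disc. An orthonormal basis for the latter begins with
$$1,\quad2u\cos\varphi,\quad2u\sin\varphi,\quad\sqrt3(2u^2-1),\quad\sqrt6u^2\cos2\varphi,\quad\sqrt6u^2\sin2\varphi .$$
On the disc, the squares of the first three functions sum to at most $5$, and those of all six to at most $14$.

We now follow the model at the origin, on the event $\mathcal A$. By Lemma 5.1 it is supported in $G$, and its statistical factors on $G$ lie in $[1-\epsilon,1]$.

*Step 1. Growth along the star.* Put $c_0=8/(3(1-\epsilon)\tau)$, which is at most one by (7.3). Let $k\le K$ and suppose that $W^{(k)}\ge c_0V_{h_k}\mathbf 1_G$, as is true for $k=0$. By (2.2) and Lemma 7.2, $r_j^{(k+1)}\le\tau$ for every $j$. On $G$ we then get
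$$W^{(k+1)}\ge(1-\epsilon)(\mu/\tau)V_{h_{k+1}}\ge c_0V_{h_{k+1}}.$$
By induction, $r_j^{(K+1)}\le\tau$ for every $j$.

*Step 2. The ellipse is retained.* Let $k\ge K+1$, and suppose that the leverage ratios on $F$ were at most $\tau$ at the steps $K+1,\dots,k$. At each of these steps $\Phi\in[e^{1/\tau-1},1]$ on $F$, so the new weights on $F$ vary by a factor of at most $\Lambda$. The same then holds for $W^{(k)}$ on $F$. Also $w_j^{(k)}\ge c_1$ on $F$, where $c_1>0$ does not depend on $b$.

For large $b$, the total weight of $G_0$ is thus at most $\epsilon$ times that of $F$. For $X_j\in F$, (2.1) and (7.3) give
$$r_j^{(k+1)}\le\gamma_j(W^{(k)})\le(1+\epsilon)\Lambda\,\gamma_j(\mathbf 1_F)\le\tau .$$
By induction, $w_j^{(k)}\ge c_1$ on $F$ for all $k\ge K+1$.

*Step 3. The star is expelled.* For $k\ge K+1$ the model has total weight $N\ge c_1b\delta R$. Insert $x_1-R$ in (2.1). For $X_j\in G_0$ and large $L$,
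$$\gamma_j(W^{(k)})\ge\frac{cR^2}{b^2+C\rho R^3/N}\ge\frac{c'\,b\delta}{\rho},$$
where $c'$ does not depend on $b$. On the other hand, $\gamma_j(V_{h_k})$ is bounded by an absolute constant, because $|X_j|\le h_k$. For large $b$ the ratio exceeds $1+6\tau$.

Thus $G_0$ receives no new weight after step $K+1$. By (7.4), its final weights are at most $CR^{-2\ell}$.

*Step 4. The variance.* From here on the constants may depend on $\rho$, $\delta$ and $b$. In the final model put $q(x)=\Psi(0)^\top B^{-1}\Psi(x)$. Inserting $(x_1-R)^\ell$ in (2.1) gives
$$\sum_jw_jq(X_j)^2=q(0)\ge\frac{R^{2\ell}}{b^{2\ell}|F|+CR^{-2\ell}(2R)^{2\ell}|G_0|}\ge cR^{2\ell-1}.\tag{7.5}$$

In the affine coordinates of the ellipse, the points of $G_0$ have norm at most $CR$. By equivalence of norms on polynomials of degree at most $\ell$,
$$\max_{G_0}q^2\le CR^{2\ell}\,|F|^{-1}\sum_Fq(X_j)^2.$$
By Step 3, the left side of (7.5) is therefore at most $C\sum_Fq(X_j)^2$. Step 2 and (2.6) now yield
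$$\mathbf E^*\big(\widehat f(0)-f(0)\big)^2\ge\sigma^2c_1^2\sum_Fq(X_j)^2\ge c\,\sigma^2R^{2\ell-1}.$$
Together with (7.4) and $n\asymp L^2$, this proves the lower bound.

If $\Phi\equiv1$, the final weights are at least $cV_{h_K}\mathbf 1_G$. The model $V_{h_K}\mathbf 1_G$ has total weight at least $cR$, and by Lemma 7.2 its leverage at the origin is bounded. Hence (2.6) bounds the risk by $C\sigma^2/R$. □
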